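# Synchronization of linear parameter varying agents over noisy links: the worst-case $H_\infty$ cost of decentralization up to a logarithmic factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers $H_\infty$ synchronization of $N$ fully actuated linear parameter varying agents that use partial and noisy relative measurements. We assume that the graph is strongly connected, that the process disturbances of the agents dominate that of the reference, and that all agents know the model and the current parameter. Control effort and bandwidth are unconstrained. We prove that the optimal gain of linear distributed protocols is at most $C\mu g\sqrt\Delta\ln N$ times the optimal gain of centralized controllers with access to all the relative measurements. Here $C$ is an absolute constant, $\Delta$ is the largest degree, $\mu$ is the ratio of the strongest link to the weakest, and $g$ is the number of hops needed to reverse a link. The bound does not depend on the dynamics, the sensors, the state dimension or the rate of parameter variation. For linear protocols, the factor $\mu g\sqrt\Delta$ is shown to be unavoidable. An application to networks with full-state links is discussed.

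## 1 Introduction

Consensus-based $H_\infty$ methods provide synchronization protocols for agents with different sensors and imperfect communications [14, 16, 18]. In [16], Ugrinovskii designed such protocols for parameter varying agents by interpolating solutions of coupled linear matrix inequalities. Related detectability questions were studied in [15]. The design conditions in this theory are sufficient, and they do not reveal how far the guaranteed gain is from the best possible one. The conditions of [16] also bound the rate of parameter variation. That bound is violated in the example of [16], although the simulated network synchronizes.

This paper asks how much performance a network must lose because each agent sees only its own measurements. The problem has a nonclassical information pattern of the kind identified by Witsenhausen [17]. An agent can inform a neighbour only by moving its own state. The motion is penalized as synchronization error, and the neighbour observes it through noise.

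We determine the worst-case loss of linear protocols up to a factor of order $\ln N$, under the assumptions of Section 2. Theorem 1 bounds the loss by $C\mu g\sqrt\Delta\ln N$, and Theorem 2 exhibits networks on which it is at least $\mu g\sqrt\Delta/11$. In particular, on bidirectional graphs of bounded degree with links of comparable strength, decentralization costs at most a factor $O(\ln N)$. The agents may be arbitrarily unstable, their measurements may be arbitrarily ill conditioned, and the parameter need only be measurable.

Three lines of earlier work are closest to this result. Signalling through a strongly connected time-invariant plant can restore stabilizability [1] and, under a relative degree condition, centralized $H_\infty$ performance [12]. Theorem 2 shows that linear protocols cannot achieve such a recovery here, where disturbances enter every measurement directly. Constant-factor approximations with noisy signalling are known for scalar LQG problems with two controllers [10]. For large networks, truncated linear-quadratic regulators are nearly optimal on graphs of subexponential growth, provided agents know the exact states within a given number of hops [13]. We are not aware of an earlier plant-independent guarantee for networks with noisy links.

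Our construction starts from the centralized $H_\infty$ filter [9]. We localize it with a quadratic partition of unity, as in the IMS formula [4], using exponential weights similar to those in [8]. The localization error is treated by a small gain argument; cf. [7]. Data are aggregated along the random trees of [5], a use of tree embeddings familiar from network design [2]. The new step concerns the size of the messages. The contribution of one agent to the filter can be large, but the contributions of a set of agents cancel on its interior edges. A causal normalization of these partial sums then controls both the transmitted energy and the effect of link noise.

Section 2 formulates the problem, and Section 3 develops the main results. Section 4 treats full-state links, and Section 5 gives an example. All proofs are in the Appendix.

**Notation.** $|\cdot|$ is the Euclidean norm or the induced matrix norm, $'$ denotes the transpose and $^*$ the adjoint. The norm in $L_2[0,T]$ is $\|\cdot\|_T$. The symbol $\|\cdot\|$ is used for the norm in $L_2[0,\infty)$, the $\ell_2$ norm and operator norms. The matrix $\iota_i$ embeds $\mathbf R^n$ as the $i$th block of $\mathbf R^{nN}$. The letter $C$ denotes absolute constants, and $c$ denotes constants that may depend on the problem data. Both may change from line to line.

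## 2 Problem formulation

### 2.1 A network of parameter varying agents

Let $\mathbf G=(\mathbf V,\mathbf E)$ be a directed graph without self-loops, with $\mathbf V=\{1,\dots,N\}$ and $N\ge2$. The edge $(j,i)$ leads from $j$ to $i$, and $\mathbf V_i=\{j:(j,i)\in\mathbf E\}$. The reference and the agents have states in $\mathbf R^n$ and obey

$$\dot x=A(\rho(t))x+B_0w_0,\qquad \dot x_i=A(\rho(t))x_i+u_i+B_iw_i. \tag{1}$$

The function $A(\cdot)$ is continuous on a compact set $\Gamma$. The trajectory $\rho$ belongs to a nonempty class $\mathcal R$ of measurable functions $[0,\infty)\to\Gamma$ that is closed under the shifts $\rho\mapsto\rho(\cdot+t_0)$, $t_0\ge0$. Examples are the class of all measurable functions and the class of functions obeying a given rate bound. Bilinear agents correspond to affine $A(\cdot)$. Every agent knows the network model and observes $\rho(t)$ in real time.

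Agent $i$ receives

$$y_i=C_ix+w_{i0},\qquad v_{ij}=H_{ij}x_j+w_{ij},\quad j\in\mathbf V_i. \tag{2}$$

Let $e_i=x-x_i$. As in [16], feedback uses the relative signals

$$\begin{aligned} z_{i0}&=y_i-C_ix_i=C_ie_i+w_{i0},\\ z_{ij}&=v_{ij}-H_{ij}x_i=H_{ij}(e_i-e_j)+w_{ij}.\end{aligned} \tag{3}$$

Let $z_i$ collect the signals of agent $i$. Let $e,u,z$ be the stacked vectors, and write $Me$ for the disturbance-free part of $z$. The errors satisfy

$$\dot e_i=A(\rho(t))e_i+B_0w_0-B_iw_i-u_i. \tag{4}$$

The disturbances are weighted as in [16]:

$$|w|^2=N|w_0|^2+\sum_i\Big(|w_i|^2+|w_{i0}|^2+\sum_{j\in\mathbf V_i}|w_{ij}|^2\Big).$$

This is the model of [16] without the Lipschitz nonlinearity and with separate process and sensor disturbances. The measurements are scaled so that their noise coefficients are identity matrices.

### 2.2 Centralized and distributed synchronization

**Definition 1.** A *controller* is a causal, possibly nonlinear map $(\rho,z)\mapsto u$ for which the closed loop has a unique solution on every interval $[0,T]$. It *attains level* $\gamma>0$ if there exists $p>0$ such that

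$$\|e\|^2\le\gamma^2\big(p|e(0)|^2+\|w\|^2\big) \tag{5}$$

for all $\rho\in\mathcal R$, all $e(0)$ and all $w\in L_2[0,\infty)$. The infimum of attainable levels is denoted $\gamma_c$.

**Definition 2.** A *distributed protocol* is a controller of the form $u_i=\mathcal K_iz_i$. Here $\mathcal K_i$ is a causal linear operator that is bounded on every $L_2[0,T]$ and depends causally on $\rho$. The protocol *synchronizes the network with level* $\gamma$ if

(i) $e(t)$ decays exponentially when $w=0$;

(ii) it attains level $\gamma$;

(iii) $e(t)\to0$ for every $w\in L_2[0,\infty)$.

The infimum of such levels is denoted $\gamma_d$.

Clearly $\gamma_c\le\gamma_d$. We seek a reverse inequality under the following assumption.

**Assumption 1.** The graph is strongly connected, every $H_{ij}$ is nonzero, and $B_0B_0'\le B_iB_i'$ for all $i$.

The last condition holds, for instance, if $B_0=0$ or if $B_i=B_0$ for all $i$.

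Let $\Delta$ be the largest in-degree or out-degree. Let $g$ be the least integer such that every edge $(j,i)$ has a directed return path from $i$ to $j$ with at most $g$ edges. Thus $g=1$ for bidirectional graphs. Define

$$\mu=\frac{\max|H_{ij}|}{\min|H_{ij}|},\qquad \Lambda=\mu g\sqrt\Delta\,\ln N. \tag{6}$$

Multiplying all states by a positive constant multiplies $\gamma_c$ and $\gamma_d$ by that constant. We may therefore assume that $1/\mu\le|H_{ij}|\le1$.

## 3 The main results

We first split the centralized filter into terms that individual agents can compute. We then construct trees for adding these terms and a scheme for adding them over noisy edges. Finally, we implement that scheme through the states of the agents. Assumption 1 holds throughout this section, and $\gamma>\gamma_c$ is fixed.

### 3.1 The centralized filter and its local terms

For $\delta>0$, put

$$A_\delta=A(\rho(t))+\delta I,\quad \mathbf A=I_N\otimes A_\delta,\quad \hat B_i=[B_i\ \ \delta I],\quad \mathbf B=\mathrm{diag}[\hat B_i],$$

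and consider the Riccati equation

$$\dot Y=\mathbf AY+Y\mathbf A'-Y(M'M-\gamma^{-2}I)Y+\mathbf B\mathbf B',\qquad Y(0)=p^{-1}I. \tag{7}$$

Let $\mathcal F$ map an input $f$ to the solution of $\dot\phi=(\mathbf A-YM'M)\phi+f$, $\phi(0)=0$, and let $\mathcal G=\mathcal FYM'$. The following is a version of the standard filtering result [9] with an exponential margin.

**Lemma 1.** *There exist $\delta,p>0$ such that, for every $\rho\in\mathcal R$, equation (7) has a bounded positive definite solution on $[0,\infty)$, and*

$$\big\|[\,\mathcal F\mathbf B\ \ \mathcal G\,]\big\|\le\gamma. \tag{8}$$

The protocol will be designed for the normalized system

$$\dot e=\mathbf Ae+\mathbf B\omega-u,\qquad z=Me+\nu,\qquad e(0)=0. \tag{9}$$

Let $\xi_i=(\omega_i,\nu_{i0},(\nu_{ij})_{j\in\mathbf V_i})$ be the disturbance at node $i$. Denote the block columns of $\mathcal F$ and $\mathcal G$ by $\mathcal F_i$, $\mathcal G_{i0}$, $\mathcal G_{ij}$, and set

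$$\mathcal T_i=[-\mathcal F_i\hat B_i\ \ \mathcal G_{i0}\ \ (\mathcal G_{ij})_{j\in\mathbf V_i}],\qquad \mathcal T=[\mathcal T_1\ \dots\ \mathcal T_N].$$

By (8), $\|\mathcal T\|\le\gamma$. Agent $i$ can compute the $\mathbf R^{nN}$-valued signal

$$a_i=-\mathcal F_iu_i+\mathcal G_{i0}z_{i0}+\sum_{j\in\mathbf V_i}\mathcal G_{ij}z_{ij}. \tag{10}$$

Every absolutely continuous $\phi$ with $\phi(0)=0$ satisfies $\phi=\mathcal F(\dot\phi-\mathbf A\phi)+\mathcal GM\phi$. Applying this identity to $\iota_ie_i$ shows that (10) equals

$$a_i=\iota_i\phi_i+\mathcal T_i\xi_i+\sum_{m:\,i\in\mathbf V_m}\mathcal G_{mi}H_{mi}\phi_i-\sum_{j\in\mathbf V_i}\mathcal G_{ij}H_{ij}\phi_j \tag{11}$$

with $\phi=e$. Each edge term in (11) appears at the two ends of its edge with opposite signs.

### 3.2 Localization and aggregation trees

Let $d(i,j)$ be the distance in the undirected graph underlying $\mathbf G$. Given $r>0$, put $R=\lceil r\ln N\rceil$ and $W_k=\{i:d(i,k)\le R\}$.

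An *aggregation tree for $k$* is a finite rooted tree in which every vertex is assigned to an agent, called its host, subject to three conditions:

- The root is hosted by $k$.
- The leaves are the elements of $W_k$, and each leaf hosts itself.
- The host of a non-root vertex either coincides with the host of its parent or has an edge of $\mathbf G$ leading to it.

For a vertex $v$, let $U_v\subseteq W_k$ be the set of leaves in its subtree. For $U\subseteq W_k$, let $\partial U$ be the set of edges of $\mathbf G$ with both ends in $W_k$ and exactly one end in $U$.

**Lemma 2.** *(a) There exist numbers $\chi_k(i)\ge0$, which vanish unless $d(i,k)<r\ln N$, such that*

$$\sum_k\chi_k(i)^2=1\quad(i\in\mathbf V),\qquad \sum_k(\chi_k(i)-\chi_k(j))^2\le\frac{16}{r^2}\quad((j,i)\in\mathbf E). \tag{12}$$

*(b) For each $k$ there are finitely many aggregation trees $\tau$ of depth at most $D=32gR$, and weights $\lambda_\tau>0$ with sum one, such that*

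$$\sum_\tau\lambda_\tau\,\#\{v\in\tau:\ l\in\partial U_v\}\le\alpha\triangleq Cg\ln N\qquad(l\in\mathbf E). \tag{13}$$

The scheme below uses all the trees in parallel, so it is deterministic.

### 3.3 Fusion over noisy edges

Divide time into periods of length $h$. Let $S$ map a signal to the sequence of its averages over the periods, multiplied by $\sqrt h$. Then $SS^*=I$, and $\Pi=S^*S$ is the orthogonal projection onto signals that are constant on each period.

In this subsection the agents communicate in rounds. Agent $i$ knows the $q$th term of $Sa_i$ at the start of round $q$. During a round, finitely many real numbers are sent along edges, one after another. A number $\sigma$ is received as $\sigma+\eta$, where the error $\eta$ is arbitrary. Set

$$\varepsilon=\tfrac1{50},\qquad r=4\gamma\sqrt\Delta/\varepsilon,\qquad \beta_1=\varepsilon^2/D,\qquad \beta_2=\varepsilon^2/\alpha.$$

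Choose $\beta_0>0$ whose product with the number of vertices of any of the trees is at most $\varepsilon^2\gamma^2$. For an edge $l=(j,i)$, write $\mathcal G_l=\mathcal G_{ij}$, $H_l=H_{ij}$ and $l^-=j$. Write $\tilde v<v$ if $\tilde v$ is a strict descendant of $v$. For the non-root vertices of each tree, define recursively

$$\begin{aligned}Q_v={}&\beta_0I+\beta_1\sum_{i\in U_v}\big(\gamma^2\iota_i\iota_i'+S\mathcal T_i\mathcal T_i^*S^*\big)\\&+\beta_2\sum_{l\in\partial U_v}S\mathcal G_l\mathcal G_l^*S^*+\beta_1\sum_{\tilde v<v}Q_{\tilde v}.\end{aligned} \tag{14}$$

On any finite horizon, $Q_v$ is a positive definite matrix. Let $Q_v=O_vO_v^*$ be its Cholesky factorization, with $O_v$ lower triangular. The rows of $O_v$ and $O_v^{-1}$ up to round $q$ are determined by the corresponding leading block of $Q_v$. They do not depend on the horizon, and they use $\rho$ only up to the end of period $q$.

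Each round consists of three steps.

1. In every tree $\tau$ for every $k$, leaf $i$ starts with $f_i=\sqrt{\lambda_\tau}\,\chi_k(i)Sa_i$. From the leaves upward, each non-root vertex $v$ sends the current term of $\sigma_v=O_v^{-1}f_v$ to its parent. The signal $f$ at a parent is the sum of $O_v(\sigma_v+\eta_v)$ over its children $v$. If two hosts coincide, nothing is transmitted between them and $\eta_v=0$.
2. Agent $k$ forms $b^k=\sum_\tau\sqrt{\lambda_\tau}\,f_{\mathrm{root}(\tau)}$. For each $i\in W_k$, it sends the block $b^k_i$, multiplied by $\sqrt D/(\varepsilon\gamma)$, along a shortest directed path to $i$. Intermediate agents forward what they receive. Agent $i$ removes the scaling and obtains $\tilde b^k_i$.
3. Agent $i$ outputs $\hat\phi_i=\sum_k\chi_k(i)\tilde b_i^k$.

If $r\ln N\le1$, then $\chi_k$ is the indicator of $k$. In that case we take $b^k=Sa_k$ and $\hat\phi_k=b^k_k$, and nothing is transmitted.

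**Lemma 3.** *Let the $a_i$ be given by (11), with arbitrary locally square integrable $\phi$ and $\xi$. Let $\sigma$ and $\eta$ collect all transmitted numbers and all transmission errors. Then, with norms taken over any number of initial rounds and the corresponding periods,*

$$\|\hat\phi-S\phi\|\le\varepsilon\|\phi\|+\gamma\|\xi\|+4\varepsilon\gamma\|\eta\|, \tag{15}$$

$$\|\sigma\|\le Cg\sqrt\Delta\,\ln N\,\big(\|\phi\|+\gamma\|\xi\|+\gamma\|\eta\|\big). \tag{16}$$

*The number of transmissions per round does not depend on $h$ or $\rho$.*

### 3.4 The synchronization protocol

We now carry out the transmissions using only the signals (3). For the system (9), let

$$u_i=\bar u_i+\dot s_i-A_\delta s_i, \tag{17}$$

where $s_i$ is a train of pulses generated by agent $i$. Then $\bar e=e+s$ obeys the state equation in (9) with $\bar u$ in place of $u$.

Split each period into equal slots, one for each transmission of a round. Choose vectors $t_{ij}$ with $|H_{ij}t_{ij}|=1$ and $|t_{ij}|\le\mu$. To send $\sigma$ along $(j,i)$, agent $j$ sets $s_j=\sigma\psi(t)t_{ij}$. Here $\psi$ is a translate of a fixed smooth pulse, supported inside the slot, with zero mean and unit $L_2$ norm. The pulses of all other agents vanish in that slot. Agent $i$ takes

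$$\int\psi(t)\,(H_{ij}t_{ij})'z_{ij}(t)\,dt \tag{18}$$

as the received number.

Agent $i$ computes $a_i$ from (10), with $u_i$, $z_{i0}$ and $z_{ij}$ replaced by $\bar u_i$, $z_{i0}+C_is_i$ and $\Pi z_{ij}$. The $q$th term of $Sa_i$ is then available at the end of period $q$. Round $q$ takes place in period $q+1$. During period $q+2$ the agent applies

$$\bar u_i=\kappa h^{-1/2}\hat\phi_i(q),$$

where $\kappa>0$ is a gain. In the first two periods, $\bar u=0$.

To use this protocol in the original network, we multiply its input $z_i$ by $\exp(\delta t)$ and its output by $\exp(-\delta t)$. The result is a distributed protocol in the sense of Definition 2. We can now state the main result.

**Theorem 1.** *There is an absolute constant $C$ such that every network (1)–(3) satisfying Assumption 1 has*

$$\gamma_c\le\gamma_d\le C\mu g\sqrt\Delta\,(\ln N)\,\gamma_c. \tag{19}$$

*More precisely, for every $\gamma>\gamma_c$ one can choose $\kappa$ and $h$ so that the above protocol synchronizes the network with level $C\Lambda\gamma$. Moreover, the signal with components $e_i+\exp(-\delta t)s_i$, in which each agent has removed its own pulses, satisfies the bound (5) with level $2\gamma$.*

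The strong synchronization problem of [16] also penalizes disagreement between neighbours. It is covered as follows.

**Corollary 1.** *Suppose Assumption 1 holds and $Q=Q'>0$. Define $\gamma_c^Q$ and $\gamma_d^Q$ by replacing the left-hand side of (5) with*

$$\int_0^\infty\Big(e'Qe+\sum_{(j,i)\in\mathbf E}|e_i-e_j|^2\Big)dt.$$

*Then*

$$\gamma_d^Q\le C\Lambda\left(\frac{\lambda_{\max}(Q)+4\Delta}{\lambda_{\min}(Q)}\right)^{1/2}\gamma_c^Q.$$

**Remark 1.** The protocol uses neither $\dot\rho$ nor future values of $\rho$. Under Assumption 1, it exists whenever any centralized controller attains a finite level. Thus decentralization imposes no rate condition of its own.

### 3.5 Sharpness of the bound

Every factor in (19), except possibly the logarithm, is needed for the linear protocols of Definition 2.

**Theorem 2.** *For all integers $g,\Delta\ge1$ and every $\mu\ge1$, there is a time-invariant network with these parameters, with $n=2$ and $N=g+\Delta$, that satisfies Assumption 1 and has*

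$$\gamma_c\le\sqrt{3/\Delta},\qquad \gamma_d\ge\frac{\mu g}{2\pi}.$$

*In particular, $\gamma_d\ge\frac1{11}\mu g\sqrt\Delta\,\gamma_c$.*

## 4 Application to networks with full-state links

When all measurements are multiples of the full state, both levels can be located explicitly, and signalling is unnecessary.

Suppose that $\mathbf G$ is bidirectional and connected, $H_{ij}=I$, and $C_i=m_iI$ for scalars $m_i$ that are not all zero. Let $\mathcal L$ be the Laplacian of the undirected graph plus $\mathrm{diag}[m_i^2]$. Its smallest eigenvalue $\lambda$ is positive and has an eigenvector $\theta$ with positive entries. Consider the protocol

$$u_i=\kappa\Big(m_iz_{i0}+\sum_{j\in\mathbf V_i}k_{ij}z_{ij}\Big),\qquad k_{ij}=\max\{1-\theta_j/\theta_i,\,0\}. \tag{20}$$

It has the form used in [16], with constant gains.

**Theorem 3.** *In this setting, suppose that for some $\rho\in\mathcal R$ the equation $\dot x=A(\rho(t))x$ has a solution outside $L_2[0,\infty)$. Then, for arbitrary $B_0$ and $B_i$,*

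$$(2\lambda)^{-1/2}\le\gamma_c\le\gamma_d\le\lambda^{-1/2}.$$

*For every $\gamma>\lambda^{-1/2}$, the protocol (20) with sufficiently large $\kappa$ synchronizes the network with level $\gamma$.*

The proof uses the classical ground state substitution for $\mathcal L$. Asymmetric weights were used to accelerate consensus in [6], and grounded Laplacians describe $H_\infty$ gains from process disturbances in [11].

## 5 Example: a chain of agents

In the setting of Section 4, let $\mathbf G$ be a chain with $m_1=1$ and $m_i=0$ for $i>1$. Take $A=0$ and constant $\rho$. Then $\lambda=4\sin^2(\pi/(4N+2))$.

Here the gain formulas of [16] give

$$u_i=\gamma^2X_i^{-1}\Big(m_iz_{i0}+\sum_{j\in\mathbf V_i}z_{ij}\Big),\qquad X_i>0.$$

Under constant link disturbances, the equilibrium satisfies $((\mathcal L\otimes I)e)_i=-\sum_jw_{ij}$. Hence every protocol of this form has gain at least $1/\lambda$, whatever the matrices $X_i$. This gain is of order $N^2$, whereas Theorem 3 shows that the optimal gain is of order $N$.

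For $N=100$, the gain of these protocols exceeds $4000$. The protocol (20) attains level $64$, and no controller attains level $45$.

## 6 Conclusion

Under Assumption 1, the worst-case ratio between the gains of linear distributed protocols and centralized controllers is $\mu g\sqrt\Delta$, up to a factor of order $\ln N$. The upper bound is uniform over the dynamics, the sensors and the parameter trajectories.

We have not determined whether the logarithm is necessary, or whether nonlinear protocols can evade Theorem 2. The results do not cover a cost consisting of disagreement alone. The general protocol uses high gain, fast pulses and global knowledge of the model, and we have not tried to limit its memory.

## 7 Appendix

### 7.1 Proof of Lemma 1

Choose $\gamma_c<\gamma_0<\gamma_1<\gamma_2<\gamma$ and a controller attaining level $\gamma_0$ with constant $p$. When $e(0)=0$ and $w=0$, inequality (5) forces $e=0$, and hence $z=0$ and $u=0$. By causality, the controller returns $u=0$ on $[0,T]$ whenever $z=0$ there.

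Let $\dot\phi_i=A(\rho)\phi_i+B_i\omega^0_i$ on $[0,T]$. Take $e(0)=\phi(0)$, $w_0=0$, $w_i=-\omega_i^0$ and measurement disturbance $-M\phi$. Set all disturbances to zero after $T$. Then $e=\phi$, $z=0$, $u=0$ is the closed-loop solution on $[0,T]$. Therefore

$$\|\phi\|_T^2\le\gamma_0^2\big(p|\phi(0)|^2+\|\omega^0\|_T^2+\|M\phi\|_T^2\big). \tag{21}$$

Since $\mathcal R$ is closed under shifts, the same inequality holds on every finite subinterval of $[0,\infty)$.

Now add an arbitrary input $f$ to the equation for $\phi$. On an interval $I=[t_1,t_2]$ of length at most $\ell$, the response to $f$ from zero initial state has norm at most $c_\ell\|f\|_I$. Subtracting this response and applying (21) gives, with a new constant $c_\ell$,

$$\|\phi\|_I^2\le\gamma_1^2\big(p|\phi(t_1)|^2+\|\omega^0\|_I^2+\|M\phi\|_I^2\big)+c_\ell\|f\|_I^2.$$

Take $I=[t,t+\ell]\cap[0,T]$, integrate over $t\in[-\ell,T]$, and divide by $\ell$:

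$$\|\phi\|_T^2\le\gamma_1^2\big(p|\phi(0)|^2+\|\omega^0\|_T^2+\|M\phi\|_T^2\big)+\frac{\gamma_1^2p}{\ell}\|\phi\|_T^2+c_\ell\|f\|_T^2.$$

Substitute $f=\delta\phi+\delta\omega^1$, and choose first $\ell$ large and then $\delta$ small. With $\omega_i=(\omega_i^0,\omega_i^1)$, every solution of $\dot\phi=\mathbf A\phi+\mathbf B\omega$ then satisfies

$$\|\phi\|_T^2\le\gamma_2^2J,\qquad J=p|\phi(0)|^2+\|\omega\|_T^2+\|M\phi\|_T^2.$$

Integrating $\frac d{dt}|\phi|^2$ also gives $|\phi(T)|^2\le cJ$, uniformly in $T$ and $\rho$.

The solution of (7) is positive definite while it exists, since it solves a Lyapunov equation with nonnegative forcing. Put $X=Y^{-1}$. Take $\omega=\mathbf B'X\phi$ and an arbitrary terminal value $\phi(T)$. Then

$$\tfrac d{dt}\phi'X\phi=|\omega|^2+|M\phi|^2-\gamma^{-2}|\phi|^2.$$

Consequently,

$$\phi(T)'X(T)\phi(T)=J-\gamma^{-2}\|\phi\|_T^2\ge(1-\gamma_2^2/\gamma^2)\,c^{-1}|\phi(T)|^2.$$

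Thus $Y$ is uniformly bounded and exists for all time.

Finally, let $\phi=\mathcal F\mathbf B\omega+\mathcal G\nu$ with arbitrary $\omega$ and $\nu$. Then

$$\tfrac d{dt}\phi'X\phi=-\gamma^{-2}|\phi|^2+|\omega|^2+|\nu|^2-|\omega-\mathbf B'X\phi|^2-|\nu-M\phi|^2.$$

Integration proves (8). $\Box$

### 7.2 Proof of Lemma 2

(a) Put $\pi_k(i)=\max\{\exp(-d(i,k)/r)-1/N,\,0\}$ and $\pi(i)=(\pi_k(i))_k$. The entry $k=i$ shows that $|\pi(i)|\ge1/2$. For adjacent $i$ and $j$,

$$|\pi_k(i)-\pi_k(j)|\le r^{-1}\big(\pi_k(i)+\pi_k(j)+1/N\big).$$

Hence $|\pi(i)-\pi(j)|\le2r^{-1}(|\pi(i)|+|\pi(j)|)$. Define $\chi_k(i)=\pi_k(i)/|\pi(i)|$. Then (12) follows from the Dunkl–Williams inequality for Euclidean vectors,

$$\left|\frac x{|x|}-\frac y{|y|}\right|\le\frac{2|x-y|}{|x|+|y|}.$$

(b) We use the hierarchical decomposition of Fakcharoenphol, Rao and Talwar [5] in the following form. Consider a metric space with at most $N$ points whose nonzero distances lie in $[1,2R]$. There is a random sequence of partitions $P_0,\dots,P_K$, each refining the next, with these properties:

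- $P_0$ consists of singletons, $P_K$ has one element, and $2^K\le8R$.
- Every set in $P_m$ has diameter at most $2^{m+1}$.
- For all points $i,j$, we have $\sum_m2^m\Pr(P_m\text{ separates }i,j)\le C(\ln N)\,d(i,j)$.

Apply this result to $(W_k,d)$. There are finitely many possible sequences, and we take their probabilities as the weights $\lambda_\tau$.

Given a sequence, create a vertex for each set of each partition. Let an element of the set host that vertex, choosing $k$ for the top set. Every undirected step can be replaced by at most $g$ directed steps. We can therefore join $U\in P_m$ to its parent set by a chain of at most $g2^{m+2}$ tree edges whose hosts follow a directed path.

The depth of this tree is at most $\sum_{m<K}g2^{m+2}\le32gR$. An edge $l$ of $\mathbf G$ lies in $\partial U$ for at most two sets $U\in P_m$, and only if $P_m$ separates its ends. Each such set contributes at most $g2^{m+2}$ vertices. The ends of $l$ are at distance one, so (13) follows. $\Box$

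### 7.3 Proof of Lemma 3

*Localization.* Put $\phi^k_i=\chi_k(i)\phi_i$. Obtain $\xi_i^k$ from $\chi_k(i)\xi_i$ by adding $(\chi_k(j)-\chi_k(i))H_{ij}\phi_j$ to its component $\nu_{ij}$, for each $j\in\mathbf V_i$. Then $\chi_k(i)a_i$ is given by (11) with $(\phi^k,\xi^k)$ in place of $(\phi,\xi)$. By (12) and the choice of $r$,

$$\sum_k\|\phi^k\|^2=\|\phi\|^2,\qquad \Big(\sum_k\|\xi^k\|^2\Big)^{1/2}\le\|\xi\|+\frac\varepsilon\gamma\|\phi\|. \tag{22}$$

The set $W_k$ contains the support of $\chi_k$ and all its neighbours. Summing over $U\subseteq W_k$ and cancelling the interior edges gives

$$\sum_{i\in U}\chi_k(i)a_i=\sum_{i\in U}\big(\iota_i\phi_i^k+\mathcal T_i\xi_i^k\big)+\sum_{l\in\partial U}\pm\,\mathcal G_lH_l\phi^k_{l^-}. \tag{23}$$

For $U=W_k$, the right-hand side is $\phi^k+\mathcal T\xi^k$.

*Accuracy.* Let $\eta^k$ collect the errors in the transmissions associated with $k$. Sums over $v$ below run over non-root vertices. Induction from the leaves gives, at every vertex,

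$$f_v=\sqrt{\lambda_\tau}\,S\sum_{i\in U_v}\chi_k(i)a_i+\sum_{\tilde v<v}O_{\tilde v}\eta_{\tilde v}. \tag{24}$$

Consequently,

$$b^k=S(\phi^k+\mathcal T\xi^k)+\sum_\tau\sum_{v}\sqrt{\lambda_\tau}\,O_v\eta_v. \tag{25}$$

Let $\Sigma=\sum_\tau\lambda_\tau\sum_vQ_v$. In each tree, a leaf belongs to at most $D$ of the sets $U_v$, and a vertex has at most $D$ strict ancestors. Also, $\sum_i\mathcal T_i\mathcal T_i^*\le\gamma^2I$ and $\sum_l\mathcal G_l\mathcal G_l^*\le\gamma^2I$. Summing (14) and using (13), we obtain

$$\Sigma\le\big(\varepsilon^2+2\beta_1D+\beta_2\alpha\big)\gamma^2I+\beta_1D\,\Sigma=4\varepsilon^2\gamma^2I+\varepsilon^2\Sigma.$$

Thus $\Sigma\le9\varepsilon^2\gamma^2I$, and the last term of (25) has norm at most $3\varepsilon\gamma\|\eta^k\|$.

The paths in Step 2 have at most $D$ edges. By the Cauchy–Schwarz inequality,

$$\sum_{i\in W_k}\|\tilde b_i^k-b_i^k\|^2\le\varepsilon^2\gamma^2\|\eta^k\|^2.$$

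By (12), the map $(y^k)_k\mapsto(\sum_k\chi_k(i)y_i^k)_i$ is a contraction, and it takes $(S\phi^k)_k$ to $S\phi$. Together with (22) and $\|\mathcal T\|\le\gamma$, this proves (15). The argument also covers the case $r\ln N\le1$, where the error terms are absent and $\sigma=0$.

*Transmitted energy.* Suppose $r\ln N>1$. We use the following observation. If $f=\sum_mF_my_m$ and $\sum_m\varrho_mF_mF_m^*\le OO^*$ with $\varrho_m>0$, then $O^{-1}[\sqrt{\varrho_m}F_m]_m$ is a contraction. Hence

$$\|O^{-1}f\|^2\le\sum_m\|y_m\|^2/\varrho_m.$$

Applying this to (14), (23) and (24), and using $|H_l|\le1$, gives

$$\|\sigma_v\|^2\le\frac{\lambda_\tau}{\beta_1}\sum_{i\in U_v}\Big(\frac{\|\phi_i^k\|^2}{\gamma^2}+\|\xi_i^k\|^2\Big)+\frac{\lambda_\tau}{\beta_2}\sum_{l\in\partial U_v}\|\phi^k_{l^-}\|^2+\frac1{\beta_1}\sum_{\tilde v<v}\|\eta_{\tilde v}\|^2.$$

Summing over $v$ and $\tau$ bounds the energy used for $k$ in Step 1 by

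$$\varepsilon^{-2}D^2\big(\gamma^{-2}\|\phi^k\|^2+\|\xi^k\|^2+\|\eta^k\|^2\big)+\varepsilon^{-2}\alpha^2\Delta\|\phi^k\|^2.$$

In Step 2, each of at most $D$ hops carries the scaled block plus a sum of at most $D$ errors. The energy used for $k$ is therefore at most

$$2D^2\big((\varepsilon\gamma)^{-2}\|b^k\|^2+\|\eta^k\|^2\big),$$

where $\|b^k\|\le\|\phi^k\|+\gamma\|\xi^k\|+3\varepsilon\gamma\|\eta^k\|$ by (25).

Since $R\le2r\ln N$, both $D/\gamma$ and $\alpha\sqrt\Delta$ are at most $Cg\sqrt\Delta\ln N$. Summing over $k$ and using (22) proves (16). The trees and paths do not depend on $h$ or $\rho$, which gives the last assertion. $\Box$

### 7.4 Proof of Theorem 1 and Corollary 1

*The normalized system.* Apply the protocol to (9). The amplitude of each pulse is determined before its slot begins, and $\bar u$ is determined before each period begins. Hence the closed loop is well posed.

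Let $T$ be a multiple of $h$. Norms of sequences will be taken over the rounds completed by time $T$. Since $\Pi s=0$, we have

$$z_{i0}+C_is_i=C_i\bar e_i+\nu_{i0},\qquad \Pi z_{ij}=H_{ij}(\bar e_i-\bar e_j)+\bar\nu_{ij},$$

where

$$\bar\nu_{ij}=\Pi\nu_{ij}-(I-\Pi)H_{ij}(\bar e_i-\bar e_j).$$

Let $\bar\xi$ be $\xi$ with each link component $\nu_{ij}$ replaced by $\bar\nu_{ij}$. The computed signals $a_i$ then satisfy (11) with $(\bar e,\bar\xi)$ in place of $(\phi,\xi)$.

The number (18) equals $\sigma+\eta$, where

$$\eta=\int\psi\,(H_{ij}t_{ij})'(I-\Pi)\big(\nu_{ij}+H_{ij}(\bar e_i-\bar e_j)\big)dt.$$

The functions $\psi H_{ij}t_{ij}$ used on a given edge are orthonormal. Bessel's inequality and the estimate $\|(I-\Pi)\bar e\|_T\le h\|\dot{\bar e}\|_T$ give

$$E\triangleq\big(\|\bar\xi\|_T^2+\|\eta\|^2\big)^{1/2}\le\|\xi\|_T+2h|M|\,\|\dot{\bar e}\|_T. \tag{26}$$

Let $Z$ denote delay by $2h$. Then $\bar u=\kappa ZS^*\hat\phi=\kappa(\bar e+\zeta)$, where

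$$\zeta=ZS^*(\hat\phi-S\bar e)+(Z\Pi-I)\bar e.$$

Since $\bar e(0)=0$, the last term has norm at most $3h\|\dot{\bar e}\|_T$. By (15) and (26),

$$\|\zeta\|_T\le\varepsilon\|\bar e\|_T+(1+4\varepsilon)\gamma\|\xi\|_T+c_1h\|\dot{\bar e}\|_T, \tag{27}$$

where $c_1=3+2(1+4\varepsilon)\gamma|M|$.

The closed-loop equation is $\dot{\bar e}=(\mathbf A-\kappa I)\bar e+\mathbf B\omega-\kappa\zeta$. Let $c_0=\delta+\max_\Gamma|A|$. Integrating the equation against $\bar e$, and also estimating it directly, gives

$$(\kappa-c_0)\|\bar e\|_T\le|\mathbf B|\,\|\xi\|_T+\kappa\|\zeta\|_T, \tag{28}$$

$$\|\dot{\bar e}\|_T\le(\kappa+c_0)\|\bar e\|_T+|\mathbf B|\,\|\xi\|_T+\kappa\|\zeta\|_T. \tag{29}$$

Choose $\kappa$ so that $c_0\le\varepsilon\kappa/2$ and $|\mathbf B|\le\varepsilon\gamma\kappa/2$. If $c_1\kappa h\le1/2$, then (27) and (29) yield

$$\|\dot{\bar e}\|_T\le c_2\big(\|\bar e\|_T+\gamma\|\xi\|_T\big),$$

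with $c_2$ independent of $h$, $T$ and $\rho$. Choose $h$ so that, in addition, $c_1c_2h\le\varepsilon/2$. Now (27) and (28) give

$$(1-2\varepsilon)\|\bar e\|_T\le(1+5\varepsilon)\gamma\|\xi\|_T,$$

and (26) gives $E\le2\|\xi\|_T$. Since $\|s\|_T\le\mu\|\sigma\|$, inequality (16) implies

$$\|\bar e\|_T\le1.2\,\gamma\|\xi\|_T,\qquad \|s\|_T\le C\Lambda\gamma\|\xi\|_T. \tag{30}$$

These bounds extend to every $T$ by causality: set $\xi=0$ after $T$ and pass to the next multiple of $h$. The inequalities $|\bar e(T)|^2\le2\|\bar e\|_T\|\dot{\bar e}\|_T$ and $|s(T)|\le\mu\max|\psi|\,\|\sigma\|$ similarly give

$$|e(T)|\le c\|\xi\|_T. \tag{31}$$

*The original system.* Now let $e$ solve (4). Since $B_0B_0'\le B_iB_i'$, we can write $B_0=B_iL_i$ with $|L_i|\le1$. Then $B_0w_0-B_iw_i=B_i(L_iw_0-w_i)$, and

$$\sum_i|L_iw_0-w_i|^2\le2\Big(N|w_0|^2+\sum_i|w_i|^2\Big).$$

Consider the signals

$$\exp(\delta t)e-\max\{1-t,0\}\,e(0),\qquad \exp(\delta t)u,\qquad \exp(\delta t)z.$$

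They satisfy (9). The additional terms involving $e(0)$ are supported on $[0,1]$. They can be absorbed in $\nu$ and, because $\hat B_i$ contains the block $\delta I$, in $\omega$. Thus

$$\|\xi\|_T\le\sqrt2\,\|\exp(\delta\,\cdot)w\|_T+c|e(0)|.$$

Put $e^\circ=e+\exp(-\delta t)s$. Since $1.2\sqrt2<2$, the first bound in (30) gives, for some $p'>0$,

$$\int_0^T\exp(2\delta t)|e^\circ|^2dt\le4\gamma^2\Big(p'|e(0)|^2+\int_0^T\exp(2\delta t)|w|^2dt\Big).$$

Using both bounds in (30) gives the same inequality for $e$, with $(C\Lambda\gamma)^2$ in place of $4\gamma^2$. Multiplying by $2\delta\exp(-2\delta T)$ and integrating over $T>0$ removes the weights. This proves both performance claims.

Finally, (31) gives

$$|e(T)|^2\le c\exp(-2\delta T)|e(0)|^2+c\int_0^T\exp(-2\delta(T-t))|w(t)|^2dt.$$

This implies properties (i) and (iii) of Definition 2. Letting $\gamma\downarrow\gamma_c$ proves (19).

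The integrand in Corollary 1 lies between $\lambda_{\min}(Q)|e|^2$ and $(\lambda_{\max}(Q)+4\Delta)|e|^2$. The corollary therefore follows from (19). $\Box$

### 7.5 Proof of Theorem 2

*The network.* Arrange the nodes in layers $V^0,\dots,V^g$. Let $V^0=\{1\}$, let $V^1$ contain $\Delta$ nodes, and let every remaining layer contain one node. Put $V^{g+1}=V^0$. For $0\le m\le g$, join every node of $V^m$ to every node of $V^{m+1}$.

Take $A=0$, $B_0=B_i=0$, $C_1=0$, and $C_i=\sqrt\Delta\,I_2$ for $i\ne1$. Edges leaving node 1 have $H_{i1}=I_2$. All other edges have $H_{ij}=\mu^{-1}[1\ \ 0]$. This network has the stated parameters.

*The centralized level.* Let

$$u_i=z_{i0}/\sqrt\Delta\quad(i\ne1),\qquad u_1=\frac1\Delta\sum_{i\in V^1}(u_i-z_{i1}).$$

The Cauchy–Schwarz inequality gives $|u-e|^2\le3|w|^2/\Delta$. Since $\dot e=-u$,

$$\tfrac d{dt}|e|^2\le-|e|^2+|u-e|^2.$$

Hence $\gamma_c\le\sqrt{3/\Delta}$.

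*The distributed level.* Suppose a distributed protocol $\mathcal K$ attains a level $\gamma\le\mu g/(2\pi)$ with constant $p$. Fix $T$ and complexify all signals. We use a complex deformation in the spirit of [3]. For $\zeta\in\mathbf C$, replace the signal on every edge not leaving node 1 by

$$z_{ij}=H_{ij}(e_i-\zeta e_j)+w_{ij}.$$

With $w$ now denoting the measurement disturbances, the closed loop is

$$e=e(0)-\mathcal V\mathcal K(M(\zeta)e+w),$$

where $\mathcal V$ is integration and $M(\zeta)$ is affine in $\zeta$. Because $\mathcal K$ is causal and bounded on $L_2[0,T]$,

$$\|\mathcal V\mathcal KM(\zeta)e\|_t^2\le c\int_0^t\|e\|_{t'}^2\,dt'\qquad(t\le T),$$

locally uniformly in $\zeta$. The Neumann series of the closed loop therefore converges locally uniformly. Thus the solution operator

$$\Phi(\zeta):(\sqrt p\,e(0),w)\mapsto e\in L_2[0,T]$$

is an entire function of $\zeta$. By assumption, $\|\Phi(1)\|\le\gamma$.

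Suppose $\zeta_0^g=1$. For $m=1,\dots,g$, multiply all signals at the nodes of $V^m$ by $\zeta_0^{m-1}$, and leave those at node 1 unchanged. Since each $\mathcal K_i$ is linear and local, this norm-preserving change transforms the system at $\zeta=1$ into the system at $\zeta_0$. Hence $\|\Phi(\zeta_0)\|\le\gamma$.

Every $\zeta$ on the unit circle lies within $\pi/g$ of such a root $\zeta_0$. Passing from $\zeta_0$ to $\zeta$ adds the link disturbances $(\zeta_0-\zeta)H_{ij}e_j$, $j\ne1$. Each such node $j$ has one outgoing edge, so their total norm is at most

$$\frac{\pi}{\mu g}\|e\|_T\le\frac1{2\gamma}\|e\|_T.$$

It follows that $\|\Phi(\zeta)\|\le2\gamma$ on the unit circle. By the maximum principle, $\|\Phi(0)\|\le2\gamma$.

At $\zeta=0$, take $w=0$, $e_1(0)=[0\ \ 1]'$ and all other initial errors zero. The loop at node 1 is decoupled from the other nodes. Its unique solution has $z_1=0$ and $e_1(t)\equiv[0\ \ 1]'$. Therefore $T\le4\gamma^2p$, which is false for large $T$. Thus $\gamma_d\ge\mu g/(2\pi)$. The last assertion follows from $2\pi\sqrt3<11$. $\Box$

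### 7.6 Proof of Theorem 3

Let $x(\cdot)$ be the solution outside $L_2$, and put $\phi=\theta\otimes x$. Each undirected edge occurs twice in $M$, so $|M\phi|^2\le2\lambda|\phi|^2$. Inequality (21) did not use Assumption 1. Applying it with $\omega^0=0$ and letting $T\to\infty$ gives $\gamma_c^2\ge1/(2\lambda)$.

Write (20) as $u=\kappa Kz$. For an edge with $\theta_j<\theta_i$, the inequality

$$2e_i'e_j\le\frac{\theta_j}{\theta_i}|e_i|^2+\frac{\theta_i}{\theta_j}|e_j|^2$$

gives

$$2k_{ij}e_i'(e_i-e_j)-k_{ij}^2|e_i|^2\ge\Big(1-\frac{\theta_j}{\theta_i}\Big)|e_i|^2+\Big(1-\frac{\theta_i}{\theta_j}\Big)|e_j|^2.$$

Summing over these edges and adding the sensor terms, we obtain

$$2e'KMe-|K'e|^2\ge\sum_i\frac{(\mathcal L\theta)_i}{\theta_i}|e_i|^2=\lambda|e|^2.$$

For the measurement disturbance $\nu=z-Me$, we have $-2e'K\nu\le|K'e|^2+|\nu|^2$. Hence, for $\kappa\ge1$,

$$\tfrac d{dt}|e|^2\le-(\kappa\lambda-c)|e|^2+\kappa|w|^2,$$

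where $c$ is independent of $\kappa$ and $\rho$. When $\kappa\lambda>c$, this gives all three properties of Definition 2 with level $(\lambda-c/\kappa)^{-1/2}$. That level tends to $\lambda^{-1/2}$ as $\kappa\to\infty$. $\Box$
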